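\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cn}[1]{[\![#1]\!]}

\begin{document}

\title{\large\bf Lyapunov exponents of linear hybrid stochastic systems\\ with small time-varying delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract} \ \ \
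We study linear stochastic differential equations with Markovian switching and a deterministic time-varying delay, bounded by $\rho$, in the drift. We first prove an abstract lower bound for the growth of non-autonomous random products. It extends the continuity theorem of Avila, Eskin and Viana to the mean growth rates of independent matrices which are not identically distributed. We then show that the top Lyapunov exponent of the delay equation, taken in the mean, converges to that of the delay-free equation as $\rho\to0$. Without multiplicative Brownian noise, every measurable delay is allowed. With such noise, the delay may come from observations at arbitrary discrete times, or be any measurable function between $\exp(-\rho^{-2/5})$ and $\rho$, in particular the constant $\rho$. The noise may be degenerate and the coefficients may have common invariant subspaces. As an application, consider an affine hybrid system under a linear feedback whose delay-free top exponent is not zero. For all small delays of these kinds, the delayed feedback stabilises the system in distribution if and only if the instantaneous feedback does.

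{\bf Keywords.} Markovian switching; Time-varying delay; Lyapunov exponent; Non-stationary random matrix product; Evolution system of measures.

\section{Introduction}

Mao \cite{M2013} introduced the stabilisation of hybrid stochastic differential equations by feedback based on discrete-time observations. Stabilisation in distribution was obtained in \cite{YHLM} for delayed feedback and in \cite{LLLM} for discrete-time observations. Li, Lin and Pu \cite{LLP} treated the latter problem as a non-autonomous delay equation. They described its long-term behavior by an evolution system of measures in the sense of \cite{DR}, and identified the limit of these measures as the observation interval tends to zero.

These works impose a quadratic dissipativity condition on the continuously observed system, and show that stability survives a small delay. Such a condition is sufficient but not necessary. For linear systems the decisive quantity is the top Lyapunov exponent. A negative exponent survives small delays, by a comparison on bounded time intervals of the kind used in \cite{GMY}. An exact criterion also needs the converse. Can an arbitrarily small delay, for instance a well chosen irregular schedule of observations, stabilise a system which is exponentially unstable under continuous observation?

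This is a question about lower semicontinuity of Lyapunov exponents, which fails in general \cite{Ki,Bo}. For products of independent, identically distributed matrices, continuity was proved under irreducibility conditions in \cite{FK,He}. For compactly supported laws these conditions were removed by Bocker and Viana \cite{BV} in dimension two, and by Avila, Eskin and Viana \cite{AEV} in every dimension. See \cite{MV,BBB} for two-dimensional Markov and more general cocycles, and \cite{Ba} for H\"older continuity at a simple exponent. In all these results the perturbed product is again stationary. Limit theorems for non-stationary products are proved in \cite{GK} under conditions which exclude invariant subspaces, and in \cite{Ha} under a contraction condition which covers perturbations of strongly irreducible proximal laws. A time-varying delay is not covered by these theories. It is non-stationary, it acts on an infinite-dimensional space, and its solution operator need not be invertible.

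Throughout, $S$ is a finite set and $r(t)$, $t\in\R$, is a right continuous irreducible Markov chain on $S$. It is stationary unless an initial mode is prescribed. The two-sided Wiener process $W=(W_1,\dots,W_m)$ is independent of $r$. We write $\mathcal F_t$ for the filtration generated by $r$ and the increments of $W$, and $P_s$, $\E_s$ for conditioning on $\mathcal F_s$. For $0<\rho\le1$, let $C_\rho=C([-\rho,0],\R^n)$ with the maximum norm, and let $u_t\in C_\rho$ be the segment of $u$ at time $t$. The letters $C,c$ denote positive constants which may change from line to line. We consider
\begin{equation}\label{eq}
du(t)=\big[F(r(t))u(t)+A(r(t))u(t-\rho_0(t))\big]dt+\sum_{l=1}^mG_l(r(t))u(t)\,dW_l(t),
\end{equation}
where $F(j),A(j),G_l(j)$ are arbitrary real $n\times n$ matrices and $\rho_0:\R\to[0,\rho]$ is a deterministic Borel function. We call $\rho_0$ \emph{admissible} if at least one of the following holds.

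\medskip
$(A_1)$ All $G_l(j)$ vanish. No condition is then imposed on $\rho_0$.

$(A_2)$ There are times $t_i$, $i\in\mathbb Z$, with $0<t_{i+1}-t_i\le\rho$ and $t_i\to\pm\infty$ as $i\to\pm\infty$, such that $t-\rho_0(t)=t_i$ on $[t_i,t_{i+1})$.

$(A_3)$ $\rho_0(t)\ge\exp(-\rho^{-2/5})$ for all $t$. This includes $\rho_0\equiv\rho$.
\medskip

Since the delay enters only the drift, \eqref{eq} has a pathwise solution operator $\cU(t,s)$ on $C_\rho$; see \cite{MS} and \eqref{voc} below. Let $\Psi(t,s)$ be the fundamental matrix of the delay-free equation, in which $\rho_0\equiv0$. Put
\[
\lambda_0=\lim_{t\to\infty}\frac{\E\log\|\Psi(t,0)\|}t,\quad
\lambda^-(\rho_0)=\liminf_{t\to\infty}\frac{\E\log\|\cU(t,0)\|}t,\quad
\lambda^+(\rho_0)=\limsup_{t\to\infty}\frac{\E\log\|\cU(t,0)\|}t .
\]
If $\rho_0$ is periodic, Kingman's theorem shows that $\lambda^-=\lambda^+$ is the usual almost sure exponent. Our main result, Theorem \ref{main}, states that
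\[
\lim_{\rho\to0}\ \sup_{\rho_0\text{ admissible}}|\lambda^\pm(\rho_0)-\lambda_0|=0 .
\]
To our knowledge this is new, for general coefficients, even for constant delays and for equal observation intervals. We obtain no rate of convergence, and we do not treat completely arbitrary delays together with multiplicative noise.

The difficulty is that a perturbed solution might be trapped near an invariant subspace on which growth is slow. This subspace comes from Furstenberg and Kifer \cite{FK}. From \cite{AEV} we take the idea that two subspaces near it repel each other unless they span a larger subspace which is also near it, and the resulting induction on dimension. The proof in \cite{AEV} works with stationary measures, which are not available here. Instead we prove an occupation estimate for processes that may be reset at will, by constructing many separated copies of one process, all driven by the same noise. Large Brownian increments are removed by Lindeberg's replacement method. The control of exceptional blocks by logarithmic integrability is in the spirit of \cite{LY,FGQ}, but here no nondegenerate noise is added.

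Section 2 contains the abstract theorem and its consequence for matrix products. In Section 3 we prove the convergence of the exponents of \eqref{eq}. Section 4 gives the criterion for stabilisation in distribution.

\section{Non-autonomous random products}

Let $\mathcal B$ be a separable Banach space containing $\R^n$, and let $\xi\mapsto\bar\xi$ be a bounded projection onto $\R^n$. We will use $\mathcal B=\R^n$, and $\mathcal B=C_\rho$ with $\R^n$ the constant functions and $\bar\xi=\xi(0)$. Define the cones
\[
\cC_\kappa=\{\xi\in\mathcal B:\|\xi-\bar\xi\|\le\kappa|\bar\xi|\}.
\]
Fix a subspace $E\subsetneq\R^n$, the orthogonal projection $\pi$ onto $E^\perp$, and constants $\lambda'<\lambda$, $p_0>0$, $C_0\ge1$.

We consider a family of systems, each carrying a parameter $\varepsilon\in(0,1]$. A system consists of:
\begin{itemize}
\item a space $\mathcal B$ as above, and deterministic times $\T=\{0=t_0<t_1<\cdots\}$ with $t_{i+1}-t_i\le1$ and $t_i\to\infty$;
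\item a filtration $(\mathcal F_t)$ and an adapted $S$-valued process $r$ with $P(r(t)=j)\ge p_0$ for all $t,j$;
\item $\mathcal F_{t_{i+1}}$-measurable bounded operators $M_i$ on $\mathcal B$, and $\mathcal F_{t_{i+1}}$-measurable invertible matrices $\Psi_i$ with $\Psi_iE=E$.
\end{itemize}
In this section all times belong to $\T$. We write $M(t_j,t_i)=M_{j-1}\cdots M_i$, and likewise $\Psi(t_j,t_i)$. For $L\ge1$, let $\Xi=\Xi(s,L)$ and $\Delta=\Delta(s,L)$ be the least numbers such that
\[
\|\Psi(t',t)^{\pm1}\|\le e^\Xi,\qquad
e^{-\Xi}|\bar\xi|\le|\overline{M(t',t)\xi}|\le e^\Xi|\bar\xi|,\qquad
|\overline{M(t',t)\xi}-\Psi(t',t)\bar\xi|\le\Delta|\bar\xi|
\]
for all $\xi\in\cC_1$ and $s\le t\le t'\le s+L$. We make the following assumptions. All bounds and limits in them are uniform in $s$, in the past, and over the family.

\medskip
$(B_1)$ The conditional law of $(M_i,r(t_{i+1}))$ given $\mathcal F_{t_i}$ depends only on $i$ and $r(t_i)$.

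$(B_2)$ Almost surely, for all $\xi\in\cC_1$,
\[
M_i\xi\in\cC_\varepsilon,\qquad|\overline{M_i\xi}|\le C_0|\bar\xi|,\qquad
|\pi\overline{M_i\xi}|\ge C_0^{-1}|\pi\bar\xi|-\varepsilon|\bar\xi| .
\]

$(B_3)$ $\E_s\Xi(s,L)^2\le C_0^2L^2$, and for each $L$, $\Delta(s,L)\to0$ in $P_s$-probability as $\varepsilon\to0$.

$(B_4)$ As $t-s\to\infty$, uniformly in $x\notin E$,
\[
\E_s\Big|\frac1{t-s}\log\frac{|\pi\Psi(t,s)x|}{|\pi x|}-\lambda\Big|
+\E_s\Big(\frac{\log\|\Psi(t,s)|_E\|}{t-s}-\lambda'\Big)^+\to0 .
\]

We allow the filtration to be enlarged by independent random variables. This affects neither the assumptions nor the constants below. Let $s_i$ be the first point of $\T$ in $[i,i+1)$. For events $\Gamma_t$, write
\[
\langle\Gamma\rangle=\limsup_{N\to\infty}\frac1N\sum_{i<N}P(\Gamma_{s_i}).
\]

Let $\cG_k$ be the set of $k$-dimensional subspaces of $\mathcal B$ contained in $\cC_1$. The projection is injective on each of them, and $M_i$ maps $\cG_k$ into itself. Define the \emph{height} by
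\[
\phi(\xi)=\log\frac{|\bar\xi|}{|\pi\bar\xi|}\in[0,\infty],\qquad
\phi(V)=\min_{0\ne\xi\in V}\phi(\xi)\quad(V\in\cG_k).
\]
A subspace has large height when all its directions are close to $E$. We add a cemetery point $\dagger$, with $\phi(\dagger)=0$ and $M_i\dagger=\dagger$.

\begin{defn}
Let $a\ge0$. An \emph{$a$-process} of dimension $k$ is an adapted process $X_t\in\cG_k\cup\{\dagger\}$ with $\phi(X_0)\le a$, such that at each step either $X_{t_{i+1}}=M_iX_{t_i}$ or $\phi(X_{t_{i+1}})\le a$. A step with $X_{t_{i+1}}\ne M_iX_{t_i}$ is called a \emph{reset}.
\end{defn}

Our aim is to show that an $a$-process is rarely at a large height. If $E=\{0\}$, all heights vanish. We therefore assume $E\ne\{0\}$ until the end of Lemma \ref{occ}.

Put $\gamma=(\lambda-\lambda')/4$ and, for $x\notin E$,
\[
\Lambda=\Lambda(t,s,x)=\log\|\Psi(t,s)|_E\|-\log\frac{|\pi\Psi(t,s)x|}{|\pi x|}.
\]
Then $|\Lambda|\le2\Xi(s,L)$ for $t\le s+L$. By $(B_4)$, $\E_s(\Lambda+4\gamma(t-s))^+=o(t-s)$. Together with $(B_3)$ for bounded $t-s$, this gives
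\begin{gather}
\E_{s_i}\Lambda(s_{i+T},s_i,x)\le-3\gamma T\quad\text{for all large integers }T,\label{drift}\\
\lim_{D\to\infty}\ \sup_{s\le t,\,x}P_s\big(\Lambda+\gamma(t-s)\ge D\big)=0 .\label{tail}
\end{gather}
By uniformity, $x$ may be measurable at the initial time in both statements.

Since $\Psi$ preserves $E$, we have $|\pi\Psi x|\ge e^{-\Xi}|\pi x|$ and $|\Psi x|\le\|\Psi|_E\|\,|x|+e^\Xi|\pi x|$. Hence
\[
\phi(\Psi x)\le\phi(x)+2\Xi,\qquad e^{\phi(\Psi x)}\le e^{\phi(x)+\Lambda}+e^{2\Xi}.
\]
Let $X$ be an $a$-process and $s\le t\le s+L$. If there is a reset in $(s,t]$, apply the first inequality to a vector of least height at the last reset. Otherwise apply the second to a vector of least height in $X_s$. It follows that, on $\{\phi(X_s)\le b\}$,
\begin{equation}\label{basic}
\phi(X_t)\le\max\{\phi(X_s)+\Lambda,\ a+2\Xi\}+1,
\end{equation}
unless $\Delta>e^{-\Xi-\max(a,b)}/10$. For fixed $a,b,L$, this exceptional event has $P_s$-probability $o(1)$ as $\varepsilon\to0$. In \eqref{basic}, $\Lambda$ is evaluated at the projection of a vector of least height in $X_s$, or at any fixed $x\notin E$ if $X_s=\dagger$.

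\begin{lem}\label{mid}
Given $a\ge0$ and $\eta>0$, there is $a^*$ such that, for each $b>a^*$ and all small $\varepsilon$, every $a$-process satisfies $\langle a^*\le\phi(X)\le b\rangle\le\eta$.
\end{lem}

\begin{proof}
Fix $T\ge1/\gamma$ for which \eqref{drift} holds. Let $R>0$ and $a^*=a+1+R$. Let $\chi$ vanish on $(-\infty,a+1]$. Let $\chi'$ rise linearly to $1$ on $[a+1,a^*]$, equal $1$ on $[a^*,b]$, fall linearly to $0$ on $[b,b+R]$, and vanish afterwards. Thus $\chi$ is bounded and $|\chi''|\le1/R$.

Take $s=s_i$, $t=s_{i+T}$ and $L=2T$. On $\{\phi(X_s)\le b+R\}$, \eqref{basic} bounds $\chi(\phi(X_t))$ by $\chi(\phi(X_s)+\Lambda+1)+\chi(a+1+2\Xi)$, outside the exceptional event. Taylor's formula gives
\[
\E_s\chi(\phi(X_t))-\chi(\phi(X_s))\le-\gamma T\chi'(\phi(X_s))+CT^2/R+o(1).
\]
This also holds on $\{\phi(X_s)>b+R\}$, where $\chi$ is maximal. Averaging over $i$, we get $\langle a^*\le\phi(X)\le b\rangle\le CT/R+o(1)$. It remains to choose $R$ large, independently of $b$.
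\end{proof}

Lemma \ref{mid} controls only time averages, so a given height may be heavily occupied at particular times. The next lemma shows that no path can climb far through heavily occupied positions alone.

\begin{lem}\label{vac}
Given $a\ge0$ and $\theta>0$, there are $H>0$ and $a^*>a$ such that the following holds for each $a_1\ge a^*$, all small $\varepsilon$ and every $a$-process $X$. Define the set of vacant heights by
\[
\cV_t=\{y\in[a_1,a_1+H]:P(|\phi(X_t)-y|\le1)\le\theta\}.
\]
Let $\mathcal A_t$ be the event that, for some $s\le t$, $\phi(X_s)\in\cV_s$ and $\phi(X)\ge a_1$ throughout $[s,t]$. Then $\{\phi(X_t)>a_1+H\}\subset\mathcal A_t$ almost surely.
\end{lem}

\begin{proof}
Let $d=\log(2C_0^2)$ and fix an integer $J\ge2/\theta$. By \eqref{tail}, choose $D\ge1$ such that $P_s(\Lambda+\gamma(t-s)\ge D-3)\le J^{-2}$ for all $s\le t$. Put
\[
H=d+J(D+d+\gamma),\qquad L=1+H/\gamma .
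\]
Choose $a^*>a$ with $P_s(a+2\Xi(s,L)+2\ge a^*)\le J^{-2}/2$. Given $a_1\ge a^*$, for small $\varepsilon$ condition $(B_2)$ implies that $\phi(M_iV)\le\phi(V)+d$ whenever $\phi(V)\le a_1+H$.

Fix a sample path $y_\tau=\phi(X_\tau(\omega))$ with $y_t>a_1+H$. Let $\tau_1$ be the earliest time such that $y\ge a_1$ on $[\tau_1,t]$. Since $a_1>a$, we have $\tau_1>0$ and there is no reset in $[\tau_1,t]$. In particular $y_{\tau_1}\le a_1+d$.

Up to the first time after $\tau_1$ at which $y$ exceeds $a_1+H$, the sequence $z_\tau=y_\tau+\gamma(\tau-\tau_1)$ increases by at most $d+\gamma$ per step. Its total increase exceeds $J(D+d+\gamma)$. So there are $\tau_1<\dots<\tau_J\le t$ with
\[
D\le z_{\tau_{j+1}}-z_{\tau_j}\le D+d+\gamma .
\]
Then $z_{\tau_j}\le a_1+H$. Hence $y_{\tau_j}\in[a_1,a_1+H]$ and $\tau_J-\tau_1\le L$.

Now regard these times and heights as constants, and let $B_j=\{|\phi(X_{\tau_j})-y_{\tau_j}|\le1\}$. For $i<j$, apply \eqref{basic} between $\tau_i$ and $\tau_j$. On $B_i\cap B_j$, outside the exceptional event, either
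\[
\Lambda\ge y_{\tau_j}-y_{\tau_i}-3\ge D-3-\gamma(\tau_j-\tau_i)
\qquad\text{or}\qquad a+2\Xi+2\ge a_1 .
\]
Thus $P(B_i\cap B_j)\le2J^{-2}$ for small $\varepsilon$, uniformly in the chosen path. Therefore
\[
\sum_jP(B_j)\le1+\sum_{i<j}P(B_i\cap B_j)\le2 .
\]
Some $B_j$ has probability at most $\theta$, which means that $y_{\tau_j}\in\cV_{\tau_j}$.
\end{proof}

We use the vacant heights to insert copies of $X$ which stay apart when they are created. A copy is \emph{alive} when it differs from $\dagger$.

\begin{lem}\label{copies}
Let $q\in\N$ and $\theta=p_0/q$. In the situation of Lemma \ref{vac}, put $a_2=a_1+H$. There are $a_2$-processes $Y^1,\dots,Y^q$, starting at $\dagger$, with the following properties.

(i) On $\cG_k$, $P(Y^l_t\in\cdot)\le\frac13P(X_t\in\cdot,\ \phi(X_t)\ge a_1)$, with equality on $\{\phi>a_2\}$.

(ii) At each step, $Y^l$ is moved by $M_i$, sent to $\dagger$, or newly placed at a height at most $a_2$. In the last case its height differs by more than $1$ from that of every other living copy.
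\end{lem}

\begin{proof}
Let $\nu_t$ be the law of $(X_t,r(t))$ restricted to the event $\mathcal A_t$. Note that $\nu_0=0$. We arrange inductively that the law of $(Y_t^l,r(t))$ on $\cG_k\times S$ is $\nu_t/3$. By Lemma \ref{vac}, this gives (i).

Let $t=t_i$ and $t'=t_{i+1}$. First apply $M_i$ to all copies. By $(B_1)$, each then has law $\nu_t\mathcal K/3$, where $\mathcal K$ is the transition kernel of $(V,r(t))\mapsto(M_iV,r(t'))$. Let $\nu'$ be the restriction of $\nu_{t'}$ to $\{\phi\notin\cV_{t'}\}$. On $\mathcal A_{t'}\cap\{\phi(X_{t'})\notin\cV_{t'}\}$, the event $\mathcal A_t$ holds and $X_{t'}=M_iX_t$. Hence $\nu'\le\nu_t\mathcal K$. Keep each copy with probability $d\nu'/d(\nu_t\mathcal K)$, and send it to $\dagger$ otherwise. Its law is now $\nu'/3$.

On $\{\phi\in\cV_{t'}\}$, the measure $\nu_{t'}$ is the full law of $(X_{t'},r(t'))$. We supply this part for $l=1,\dots,q$ in turn. For a deterministic $V$ with $\phi(V)\in\cV_{t'}$, let $O(V)$ be the event that copy $l$ is currently dead and no other living copy has height within $1$ of $\phi(V)$. At every stage, the law of each living copy jointly with $r(t')$ is at most one third of the law of $(X_{t'},r(t'))$. Therefore
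\[
\beta(V,j):=P\big(O(V)\mid r(t')=j\big)\ge\frac23-\frac{q\theta}{3p_0}=\frac13 .
\]
Using fresh randomness, draw $V$ from the conditional law of $X_{t'}$ given $r(t')$. If $\phi(V)\in\cV_{t'}$ and $O(V)$ occurs, place copy $l$ at $V$ with probability $1/(3\beta(V,r(t')))$. This adds exactly the missing part of $\nu_{t'}/3$, and (ii) holds by construction.
\end{proof}

\begin{lem}\label{occ}
Given $1\le k\le\dim E+1$, $a\ge0$ and $\eta>0$, there is $b$ such that, for all small $\varepsilon$, every $a$-process of dimension $k$ satisfies $\langle\phi(X)\ge b\rangle\le\eta$.
\end{lem}

\begin{proof}
If $k=\dim E+1$, the projection $\bar V$ of any $V\in\cG_k$ meets $E^\perp$ nontrivially, so $\phi(V)=0$. We argue by downward induction and assume the lemma in dimension $k+1$.

Let $q\in\N$. Choose $a_1$ large enough for Lemma \ref{mid} with $q^{-2}$ in place of $\eta$, and for Lemma \ref{vac} with $\theta=p_0/q$. Put $a_2=a_1+H$. By the induction hypothesis, choose $b_1>0$ such that $\langle\phi(U)\ge b_1\rangle\le q^{-2}$ for all $a_2$-processes $U$ of dimension $k+1$, once $\varepsilon$ is small. Choose $T$ satisfying \eqref{drift} and $2\gamma T\ge b_1+3$, and put $R=q^2T$. Finally, $b$ will be taken large and then $\varepsilon$ small. None of these choices depends on $X$. Below, $C$ depends only on $C_0$ and $\gamma$.

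Let $Y,Y'$ be two of the copies in Lemma \ref{copies}. We claim that
\begin{equation}\label{pair}
\langle\phi(Y)\ge b,\ \phi(Y')\ge b\rangle\le Cq^{-2}.
\end{equation}

\emph{Step 1: a process of dimension $k+1$.} Consider a time at which both copies are alive and at least one is newly placed. Let $V$ be the copy of greater height. Let $\xi$ be a vector of least height in the other copy, with $|\bar\xi|=1$. Then $\phi(\xi)\le a_2$, and the orthogonal projection $w$ of $\bar\xi$ onto $\bar V$ satisfies $|\pi w|\le e^{-\phi(\xi)-1}$. So
\begin{equation}\label{sep}
\dist(\bar\xi,\bar V)\ge(1-e^{-1})e^{-\phi(\xi)}\ge e^{-a_2-1}.
\end{equation}
By Lemma \ref{copies}(i) and $(B_2)$, living copies lie in $\cC_\varepsilon$. By \eqref{sep}, $U=V\oplus\R\xi$ lies in $\cC_{3e^{a_2+1}\varepsilon}$. For small $\varepsilon$ we thus have $U\in\cG_{k+1}$ and $\phi(U)\le a_2$.

As long as both copies are moved by the $M_i$, we move $V$, $\xi$ and $U$ in the same way, and put
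\[
\psi=\log\frac{|\bar\xi|}{\dist(\bar\xi,\bar V)}\ge0 .
\]
When a copy is dead, put $U=\dagger$ and $\psi=0$. We restart the construction at each new placement after which both are alive. Then $U$ is an $a_2$-process, and $\psi\le a_2+1$ at each restart. By the choice of $b_1$, Lemma \ref{mid} and Lemma \ref{copies}(i), the events
\[
\Gamma'=\{\phi(U)\ge b_1\}\cup\{a_1\le\phi(Y)<b\}\cup\{a_1\le\phi(Y')<b\}
\]
satisfy $\langle\Gamma'\rangle\le3q^{-2}$. If both copies are alive and $\Gamma'$ fails, then the event
\[
\Gamma=\{\phi(Y)\ge b,\ \phi(Y')\ge b,\ \phi(U)<b_1\}
\]
occurs.

\emph{Step 2: repulsion.} Let $s=s_i$, $t=s_{i+T}$ and $L=2T$, and abbreviate $M=M(t,s)$, $\Psi=\Psi(t,s)$. Let $\psi^*$ be the value of $\psi$ for the pair $(MV_s,M\xi_s)$, with $\psi^*=0$ if a copy is dead at time $s$. The map $\bar U_s\to\overline{MU_s}$ and its inverse have norm at most $e^\Xi$. Hence
\begin{equation}\label{crude}
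|\psi^*-\psi_s|\le2\Xi .
\end{equation}

Suppose that $\Gamma_s$ occurs, and drop the index $s$ from $V,\xi,U$. Let $\zeta\in\xi+V$ be the vector with $\bar\zeta\perp\bar V$. The orthogonal decomposition of $\bar U$ gives $e^{-b_1}\le e^{-b}+e^{-\phi(\zeta)}$. So $\phi(\zeta)\le b_1+1$ if $b\ge b_1+1$. Since also $|\pi\bar\zeta|\le2e^{-b}|\bar\xi|$, we get
\begin{equation}\label{deep}
\psi_s\ge b-b_1-2\quad\text{on }\Gamma_s .
\end{equation}

Put $\kappa=e^{\Xi-b}+\Delta$. Every $v\in V$ satisfies $|\pi\overline{Mv}|\le\kappa|\bar v|$. If $\overline{Mv}$ is the point of $\overline{MV}$ nearest to $\overline{M\zeta}$, then $|\overline{Mv}|\le|\overline{M\zeta}|$, and so $|\bar v|\le e^{2\Xi}|\bar\zeta|$. Consequently
\begin{align*}
|\overline{M\xi}|&\le(\|\Psi|_E\|+\kappa)|\bar\xi|,\\
\dist(\overline{M\xi},\overline{MV})&\ge|\pi\Psi\bar\zeta|-(1+e^{2\Xi})\kappa|\bar\zeta| .
\end{align*}
Here $\|\Psi|_E\|\ge e^{-\Xi}$ and $|\pi\Psi\bar\zeta|\ge e^{-\Xi-b_1-1}|\bar\zeta|$. By $(B_3)$, for $b$ large and $\varepsilon$ small, it follows that
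\[
\psi^*-\psi_s\le\Lambda(t,s,\bar\zeta)+\phi(\zeta)+1\le\Lambda(t,s,\bar\zeta)+b_1+2
\]
outside an event of arbitrarily small $P_s$-probability. On that event we use \eqref{crude}, the bound $|\Lambda|\le2\Xi$ and the Cauchy--Schwarz inequality. By \eqref{drift},
\begin{equation}\label{repel}
\E_s(\psi^*-\psi_s)\le-3\gamma T+b_1+3\le-\gamma T\quad\text{on }\Gamma_s .
\end{equation}

\emph{Step 3: averaging.} Let $\Theta$ vanish on $(-\infty,a_2+1]$. Let $\Theta'$ rise linearly to $1$ on $[a_2+1,a_2+1+R]$ and equal $1$ afterwards. By \eqref{deep}, for large $b$ we have $\Theta'(\psi_s)=1$ on $\Gamma_s$.

Either $\psi_t=\psi^*$, or there is a death or a restart in $(s,t]$. In the latter case $\psi_t\le a_2+1+2\Xi$. So $\Theta(\psi_t)\le\Theta(\psi^*)+2\Xi^2/R$. By Taylor's formula, \eqref{crude} and \eqref{repel},
\[
\E\Theta(\psi_t)-\E\Theta(\psi_s)\le-\gamma T\,P(\Gamma_s)+CT\,P(\Gamma'_s)+CT^2/R .
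\]
The expectations are finite, because $\psi_t\le a_2+1+2\Xi(0,t+1)$. Since $\Theta\ge0$, the sum of the left sides over $i<N$ is bounded below independently of $N$. Thus $\langle\Gamma\rangle\le C\langle\Gamma'\rangle+CT/R\le Cq^{-2}$, and \eqref{pair} follows.

\emph{Step 4: counting.} Every integer $z\ge0$ satisfies $z\le1+\binom z2$. Apply this to the number of copies of height at least $b$. Since $b>a_2$, Lemma \ref{copies}(i) gives
\[
\frac q3P(\phi(X_t)\ge b)\le1+\sum_{l<l'}P\big(\phi(Y^l_t)\ge b,\ \phi(Y^{l'}_t)\ge b\big).
\]
By \eqref{pair}, $\langle\phi(X)\ge b\rangle\le C/q$. Taking $q\ge C/\eta$ completes the induction.
\end{proof}

\begin{thm}\label{abstract}
Suppose $(B_1)$--$(B_4)$ hold, and let $x_0\in E^\perp$ be a unit vector. For every $\delta>0$ and all systems of the family with sufficiently small $\varepsilon$,
\[
\liminf_{N\to\infty}\frac1N\E\log|\overline{M(s_N,0)x_0}|\ge\lambda-\delta .
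\]
\end{thm}

\begin{proof}
Let $\xi_t=M(t,0)x_0$ and $e_i=\E\log|\bar\xi_{s_i}|$. By $(B_3)$, $|e_{i+1}-e_i|\le C$. The lines $\R\xi_t$ form a $0$-process. Given $\eta\in(0,1)$, Lemma \ref{occ} provides $b$ with $\langle\phi(\xi)\ge b\rangle\le\eta$ for small $\varepsilon$. If $E=\{0\}$, take $b=1$.

Let $s=s_i$ and $t=s_{i+T}$. We always have $\log(|\bar\xi_t|/|\bar\xi_s|)\ge-\Xi(s,2T)$. On $\{\phi(\xi_s)<b\}$, outside an event of $P_s$-probability $o(1)$,
\[
\log\frac{|\bar\xi_t|}{|\bar\xi_s|}\ge\log\frac{|\pi\Psi(t,s)\bar\xi_s|}{|\pi\bar\xi_s|}-b-1 .
\]
By $(B_3)$ and $(B_4)$, for $T$ large and then $\varepsilon$ small,
\[
e_{i+T}-e_i\ge(\lambda-\eta)T-CT\,P(\phi(\xi_{s_i})\ge b).
\]
The sum of the left sides over $i<N$ is $Te_N+O(1)$. Hence $\liminf e_N/N\ge\lambda-C\eta$.
\end{proof}

When the matrices below are identically distributed, the following is the theorem of \cite{AEV}.

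\begin{cor}\label{matrices}
Let $\nu$ be a compactly supported probability measure on $GL(n,\R)$, with Lyapunov exponents $\lambda_1\ge\dots\ge\lambda_n$. For every $\delta>0$ there is $\varepsilon>0$ with the following property. Let $M_0,M_1,\dots$ be independent. Suppose that the law of each $M_i$ is within $\varepsilon$ of $\nu$ in the Prokhorov metric, and is carried by the $\varepsilon$-neighborhood of $\operatorname{supp}\nu$. Then the singular values $\sigma_1\ge\dots\ge\sigma_n$ satisfy
\[
\limsup_{N\to\infty}\Big|\frac1N\E\log\sigma_k(M_{N-1}\cdots M_0)-\lambda_k\Big|\le\delta,\qquad1\le k\le n .
\]
\end{cor}

\begin{proof}
By passing to exterior powers, it suffices to treat $k=1$. For a large fixed $T$ and small $\varepsilon$, we have $\E\log\|M_{i+T-1}\cdots M_i\|\le(\lambda_1+\delta)T$ for all $i$. Submultiplicativity gives the upper bound.

For the lower bound take $\mathcal B=\R^n$, $t_i=i$ and $S$ a point. By Strassen's theorem there are independent pairs $(M_i,\Psi_i)$ such that $\Psi_i$ has law $\nu$ and $P(\|M_i-\Psi_i\|>2\varepsilon)\le2\varepsilon$. Thus $(B_1)$ and $(B_3)$ hold. Condition $(B_4)$ holds with $\lambda=\lambda_1$ for the Furstenberg--Kifer subspace $E$; the proof of Lemma \ref{slow} below applies without change. Each $M_i$ is within $\varepsilon$ of a matrix in $\operatorname{supp}\nu$, and such matrices preserve $E$. This gives $(B_2)$. Now apply Theorem \ref{abstract}.
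\end{proof}

\section{Limits of Lyapunov exponents}

We return to \eqref{eq}. Let $\Phi(t,s)$ be the fundamental matrix of the equation with $A=0$. Variation of constants gives
\begin{align}
u(t)&=\Phi(t,s)u(s)+\int_s^t\Phi(t,\tau)A(r(\tau))u(\tau-\rho_0(\tau))\,d\tau\label{voc}\\
&=\Psi(t,s)u(s)+\int_s^t\Psi(t,\tau)A(r(\tau))\big[u(\tau-\rho_0(\tau))-u(\tau)\big]d\tau .\label{voc2}
\end{align}
Equation \eqref{voc} can be solved path by path, and this defines $\cU(t,s)$. For $L\ge1$, let $\cR=\cR(s,L)$ be the supremum of $\|\Phi(t',t)\|$ and $\|\Psi(t',t)\|$ over $t,t'\in[s,s+L]$, in either order. For fixed $L$, all moments of $\cR$ are bounded uniformly in $s$ and in the path of $r$. Gronwall's inequality gives
\begin{equation}\label{logU}
\log\|\cU(t,s)\|\le CL\,\cR(s,L),\qquad s\le t\le s+L .
\end{equation}

Let $T\ge1$, and let $w_\rho$ be the supremum of $\|\Phi(t',t)-I\|$ over $t,t'\in[s,s+T]$ with $|t-t'|\le\rho$. By \eqref{voc}, such times satisfy $|u(t')-u(t)|\le e^{CT\cR}(\rho+w_\rho)\|u_s\|$. Inserting this into \eqref{voc2}, and estimating the interval $[s,s+\rho]$ by its length, we obtain
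\begin{equation}\label{approx}
\sup_{\|\xi\|\le1}\|\cU(s+T,s)\xi-\Psi(s+T,s)\xi(0)\|\le e^{CT\cR(s,T)}(\rho+w_\rho).
\end{equation}
The right side tends to zero in $P_s$-probability as $\rho\to0$, uniformly in $s$ and $\rho_0$.

The first lemma is the hybrid version of a result of \cite{FK}.

\begin{lem}\label{slow}
There are $\lambda'<\lambda_0$ and a deterministic subspace $E\subsetneq\R^n$, almost surely preserved by all $\Psi(t,s)$, such that $(B_4)$ holds with $\lambda=\lambda_0$.
\end{lem}

\begin{proof}
For an invariant subspace $E$, Kingman's theorem gives a constant $\lambda(E)=\lim t^{-1}\log\|\Psi(t,0)|_E\|$, almost surely and in $L^1$. Put $\lambda(\{0\})=-\infty$. Choose $E$ maximal with $\lambda(E)<\lambda_0$, and choose $\lambda'$ between these numbers. Let $P_j$, $\E_j$ refer to $r(0)=j$. We claim that
\begin{equation}\label{quot}
\liminf_{N\to\infty}\ \inf_{x\notin E,\,j}\frac1N\E_j\log\frac{|\pi\Psi(N,0)x|}{|\pi x|}\ge\lambda_0 .
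\end{equation}

The direction of $\pi\Psi(N,0)x$, together with $r(N)$, is a Feller chain on a compact space. If \eqref{quot} fails, the Krylov--Bogolyubov argument gives an ergodic stationary measure for this chain with mean logarithmic growth $\lambda''<\lambda_0$. By Birkhoff's theorem, one of the subspaces
\[
E_j=\Big\{x:\limsup_{t\to\infty}t^{-1}\log|\pi\Psi(t,0)x|\le\lambda''\quad P_j\text{-a.s.}\Big\}
\]
strictly contains $E$. The Markov property gives $\Psi(t,0)E_j\subset E_{r(t)}$, $P_j$-almost surely. Condition on $r(t)=j'$, which has positive probability, and let $t\to0$. Then $\Psi(t,0)\to I$ in probability, so $E_j\subset E_{j'}$. Hence all $E_j$ equal one invariant subspace $E'\supsetneq E$.

The top exponent of a stationary ergodic block triangular cocycle, with log-integrable norm and inverse norm, is the larger of the top exponents of its diagonal blocks \cite[Lemma 3.6]{FK}. So $\lambda(E')\le\max\{\lambda(E),\lambda''\}<\lambda_0$. This contradicts maximality and proves \eqref{quot}.

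Finally, $t^{-1}\log(|\pi\Psi(t,0)x|/|\pi x|)$ is at most $t^{-1}\log\|\Psi(t,0)\|$, which tends to $\lambda_0$ in $L^1(P_j)$. By \eqref{quot} and the moment bounds on $\cR$, the mean of their difference tends to zero uniformly in $x$. This proves $(B_4)$.
\end{proof}

Let $\rho_0$ be admissible. For the lower bound we need only the solution with constant initial function $x_0\in E^\perp$ at time $0$. Under $(A_1)$ or $(A_3)$, take $t_i=i\rho$ and $\mathcal B=C_\rho$. Under $(A_2)$, take the observation times and $\mathcal B=\R^n$. In this case we may add $t_0=0$ as an observation time, since the initial function is constant.

Put $h_i=t_{i+1}-t_i$. Call the block $[t_i,t_{i+1}]$ \emph{tame} if $\|\Phi(t,t_i)-I\|\le h_i^{1/4}$ throughout it. Let $\beta_i$ be the conditional probability, given $r$, that it is not tame. For small $\rho$, the exponential martingale inequality for the stopped process gives
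\begin{equation}\label{beta}
\beta_i\le C\exp(-c\,h_i^{-1/2})\le Ch_i^2 .
\end{equation}
Under $(A_1)$, every block is tame when $\rho$ is small.

On each block which is not tame, replace the Wiener increments by the first of a sequence of independent copies which makes it tame. Include these copies in $\mathcal F_{t_{i+1}}$. Let $\widetilde\Phi$ be the resulting fundamental matrix. Let $M_i$ be the solution operator of \eqref{voc} over the $i$-th block, with $\widetilde\Phi$ in place of $\Phi$. The matrices $\Psi$ are left unchanged.

\begin{lem}\label{verify}
For small $\rho$, these systems satisfy $(B_1)$--$(B_4)$ with $\varepsilon=C\rho^{1/4}$ and $\lambda=\lambda_0$, uniformly over admissible delays.
\end{lem}

\begin{proof}
Since $\rho_0$ is deterministic, $M_i$ depends only on $r$, the Wiener increments and their copies on the $i$-th block. This gives $(B_1)$, and $(B_4)$ is Lemma \ref{slow}. If $\xi\in\cC_1$, then $\|\xi\|\le2|\bar\xi|$. By tameness and \eqref{voc}, the modified solution starting from $\xi$ at $t_i$ satisfies
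\[
|u(t)-\bar\xi|\le C\rho^{1/4}|\bar\xi|,\qquad t_i\le t\le t_{i+1}.
\]
This gives $(B_2)$.

By iteration, the modified solution starting from $\xi\in\cC_1$ at $t\in\T$ satisfies
\begin{equation}\label{rel}
|u(\tau-\rho_0(\tau))-u(\tau)|\le\kappa(\tau)|u(\tau)|,
\end{equation}
where $\kappa=C$ on the first block and $\kappa=C\rho^{1/4}$ afterwards. Define $\widetilde\cR$ like $\cR$, with $\widetilde\Phi$ in place of $\Phi$. The function $y(\tau)=\widetilde\Phi(\tau,t)^{-1}u(\tau)$ is absolutely continuous, and \eqref{rel} gives $|\dot y|\le C\widetilde\cR^2|y|$. This bounds $|y|$ from above and from below, so
\[
\Xi(s,2)\le C\widetilde\cR(s,2)^2 .
\]
By \eqref{beta}, given $r$, the law of the modified increments on the blocks meeting $[s,s+2]$ has density at most $2$ with respect to Wiener measure. Hence $\E_s\Xi(s,2)^2\le C$. Splitting longer intervals at the points $s_i$ gives $\E_s\Xi(s,L)^2\le CL^2$.

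With $P_s$-probability at least $1-CL\rho$, no block in $[s,s+L]$ is replaced. On this event, \eqref{voc2} and \eqref{rel} give $\Delta(s,L)\le\rho^{1/4}\exp(CL\,\cR(s,L)^2)$. This proves $(B_3)$.
\end{proof}

It remains to undo the replacement. The rarity of the replaced blocks is not enough for this, because a single block could send the solution into a direction of much slower growth. We show that this happens only with a uniformly bounded logarithmic cost. For a Wiener functional $Z$ with chaos expansion $\sum_kZ_k$, put
\[
\cn Z^2=\sum_{k\ge0}2^k\|Z_k\|_2^2 .
\]
Given a path of $r$, call an interval $[\alpha,\alpha')$ a \emph{step} if $r$ is constant on it and $t-\rho_0(t)\le\alpha$ for all $t$ in it.

\begin{lem}\label{chaos}
There are $h_0>0$ and $C_1\ge e$, depending only on the matrices $F(j),G_l(j)$, with the following property. Fix a path of $r$ and an interval of length at most $h_0$ which consists of $K$ consecutive steps. Let $u$ solve \eqref{eq} on this interval with deterministic initial data, and let $Z\in\R^n$ be a deterministic continuous affine function of the path $u$. Then $\cn Z\le C_1^K\|Z\|_2$.
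\end{lem}

\begin{proof}
We may assume that $Z$ is scalar. Fix a mode and omit it from the notation. The chaos kernel of order $k$ of $\Phi(t,s)$, at times $s<\tau_1<\dots<\tau_k<t$ and indices $l_1,\dots,l_k$, is
\begin{equation}\label{kernel}
e^{F(t-\tau_k)}G_{l_k}e^{F(\tau_k-\tau_{k-1})}\cdots G_{l_1}e^{F(\tau_1-s)} .
\end{equation}

We first show that every linear functional $\ell$ on matrices satisfies
\begin{equation}\label{finite}
\cn{\ell(\Phi(h,0))}\le C\|\ell(\Phi(h,0))\|_2,\qquad0<h\le h_0 .
\end{equation}
The quadratic form $Q_h(\ell)=\E\,\ell(\Phi(h,0))^2$ extends to an entire function of $h$, because $\E[\Phi(h,0)\otimes\Phi(h,0)]$ is a matrix exponential. For small $h>0$, the product of its nonzero eigenvalues is, up to sign, the last coefficient of its characteristic polynomial which does not vanish identically. The eigenvalues are bounded. So there is an integer $d$ such that each nonzero eigenvalue is at least $ch^d$ for $0<h\le h_0$.

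Adding an element of $\ker Q_h$ to $\ell$ does not change the random variable $\ell(\Phi(h,0))$. We may thus assume that $h^d|\ell|^2\le CQ_h(\ell)$. By \eqref{kernel},
\[
\cn{\ell(\Phi(h,0))}^2\le2^dQ_h(\ell)+C|\ell|^2\sum_{k\ge d}\frac{(Ch)^k}{k!}\le CQ_h(\ell).
\]
This is \eqref{finite}.

Next consider one step $[\alpha,\alpha')$. Let $\mathcal L$ be the linear space of random variables
\[
Z=z+\int\tr\big(\Phi(t,s)\,\mu(dt,ds)\big),
\]
where $z\in\R$ and $\mu$ is a finite matrix-valued measure on $\{\alpha\le s\le t\le\alpha'\}$. For $\tau<\tau'$, define
\[
\ell^{\,l,l'}_{\tau,\tau'}(B)=\int_{\{s<\tau,\ t>\tau'\}}\tr\big(e^{F(t-\tau')}G_{l'}BG_le^{F(\tau-s)}\mu(dt,ds)\big).
\]
By \eqref{kernel}, the kernel of $Z$ of order $k\ge2$ is obtained by applying $\ell^{\,l_1,l_k}_{\tau_1,\tau_k}$ to the kernel of order $k-2$ of $\Phi(\tau_k,\tau_1)$. Using \eqref{finite}, we get
\begin{align*}
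\sum_{k\ge2}2^k\|Z_k\|_2^2
&=4\sum_{l,l'}\iint_{\tau<\tau'}\cn{\ell^{\,l,l'}_{\tau,\tau'}(\Phi(\tau',\tau))}^2\,d\tau\,d\tau'\\
&\le C\sum_{l,l'}\iint_{\tau<\tau'}\big\|\ell^{\,l,l'}_{\tau,\tau'}(\Phi(\tau',\tau))\big\|_2^2\,d\tau\,d\tau'
=C\sum_{k\ge2}\|Z_k\|_2^2 .
\end{align*}
So $\cn Z\le C_1\|Z\|_2$ on $\mathcal L$ and, by Fatou's lemma, on its closure in $L^2$.

Finally, let $Z$ be as in the statement, and freeze the Wiener increments on all steps but one. On the remaining step, the initial value and all delayed values in \eqref{voc} are then fixed. Moreover, $Z$ is a continuous affine function of the restriction of $u$ to that step. By the Riesz representation theorem, it belongs to the corresponding space $\mathcal L$. Hence $Z$ lies in the Hilbert tensor product of the closures of the $K$ spaces $\mathcal L$. The operator $Z\mapsto\sum2^{k/2}Z_k$ is the tensor product of the same operators on the steps, so its norm on this space is at most $C_1^K$.
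\end{proof}

\begin{lem}\label{small}
Let $Z$ be an $\R^n$-valued Wiener functional with $\|Z\|_2=1$ and $\cn Z\le e^D$, where $D\ge1$. Then $\E\log^2|Z|\le CD^4$, with $C$ depending only on $n$.
\end{lem}

\begin{proof}
Only the negative part of the logarithm needs an estimate. Passing to a component of largest $L^2$ norm and rescaling, we may assume that $Z$ is scalar. Nelson's hypercontractive inequality gives $\|Z\|_3\le\cn Z$. By H\"older's inequality, the set $B_0=\{|Z|\ge1/2\}$ has Wiener measure at least $ce^{-6D}$.

Let $W'$ be an independent copy of $W$. Put $W^\theta=W\cos\theta+W'\sin\theta$ and $Z(\theta)=\sum_kZ_k(W^\theta)$. Each term is a trigonometric polynomial in $\theta$. For complex $\theta$, its second absolute moment is
\[
(|\cos\theta|^2+|\sin\theta|^2)^k\|Z_k\|_2^2=\cosh^k(2\operatorname{Im}\theta)\|Z_k\|_2^2 .
\]
Let $\mathcal O$ be the $1/4$-neighborhood of $[0,\pi/2]$ in $\mathbb C$. Since $\cosh1<2$, the mean value inequality shows that the series converges uniformly on $\mathcal O$ almost surely, and that $\E\sup_{\mathcal O}|Z(\theta)|^2\le Ce^{2D}$.

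We use two classical inequalities. The first is Cartan's estimate \cite[Lecture 11]{Le}, transferred to $\mathcal O$ by a conformal map. If $f$ is holomorphic on $\mathcal O$, $|f(0)|\ge1/2$ and $|f|\le e^\sigma$ with $\sigma\ge1$, then
\[
\operatorname{Leb}\{\theta\in[0,\pi/2]:|f(\theta)|\le e^{-\sigma^2}\}\le Ce^{-c\sigma}.
\]
The second is Borell's reverse hypercontractive inequality \cite{Bor}; see \cite{MORSS} for the two-function form. For Borel sets $B_0,B$ of Wiener space and $0\le\cos\theta\le1/2$,
\[
P(W\in B_0,\ W^\theta\in B)\ge P(W\in B_0)^2P(W\in B)^2 .
\]
Take $B=\{|Z|\le e^{-\sigma^2}\}$ and integrate over $\theta\in[\pi/3,\pi/2]$. Cartan's estimate gives
\[
P(W\in B_0)^2P(W\in B)^2\le Ce^{-c\sigma}+CP\Big(\sup_{\mathcal O}|Z(\theta)|>e^\sigma\Big)\le Ce^{2D-c\sigma}.
\]
Thus $P(|Z|\le e^{-\sigma^2})\le Ce^{7D-c\sigma}$ for $\sigma\ge1$. The lemma follows by integrating $4\sigma^3\min\{1,Ce^{7D-c\sigma}\}$.
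\end{proof}

\begin{thm}\label{main}
For every $\delta>0$ there is $\rho^*>0$ such that, for $0<\rho\le\rho^*$ and every admissible $\rho_0$,
\[
\lambda_0-\delta\le\lambda^-(\rho_0)\le\lambda^+(\rho_0)\le\lambda_0+\delta .
\]
More precisely, there is a unit vector $x_0$, independent of $\delta$, $\rho$ and $\rho_0$, such that for these delays
\begin{equation}\label{vector}
\liminf_{t\to\infty}\frac1t\E\log\|\cU(t,0)x_0\|\ge\lambda_0-\delta .
\end{equation}
\end{thm}

\begin{proof}
Choose $T\ge1$ with $\E\log\|\Psi(T,0)\|\le(\lambda_0+\delta/2)T$. By \eqref{approx} and the integrable bound \eqref{logU}, for small $\rho$ we have $\E\log\|\cU(s+T,s)\|\le(\lambda_0+\delta)T$ for all $s$. Submultiplicativity gives the upper bound.

For the lower bound, let $x_0\in E^\perp$ be a unit vector. Let $u$ and $\tilde u$ be the original and the modified solution starting from $x_0$. By Lemma \ref{verify} and Theorem \ref{abstract}, for small $\rho$,
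\begin{equation}\label{mod}
\liminf_{N\to\infty}\frac1N\E\log|\tilde u(s_N)|\ge\lambda_0-\frac\delta2 .
\end{equation}
We claim that, for every $J$,
\begin{equation}\label{lind}
\big|\E\log|u(t_J)|-\E\log|\tilde u(t_J)|\big|\le C\rho\,t_J .
\end{equation}

Under $(A_1)$ we have $u=\tilde u$. Otherwise, condition on $r$. Under $(A_2)$, the jumps of $r$ cut each block into steps. Under $(A_3)$, we first cut it into pieces of length at most $\exp(-\rho^{-2/5})$, and then at the jumps. In both cases the $i$-th block consists of $K_i$ steps, where
\[
K_i\le1+\exp(h_i^{-2/5})+\#\{\text{jumps of $r$ in the block}\}.
\]

Let $Z^{(i)}$ be the value at $t_J$ of the solution which uses the modified increments on blocks $0,\dots,i-1$ and the original increments on the others. Thus $Z^{(0)}=u(t_J)$ and $Z^{(J)}=\tilde u(t_J)$. By $(B_3)$, $\log|Z^{(J)}|$ is integrable.

Suppose that $\log|Z^{(i+1)}|$ is integrable, and freeze all blocks except the $i$-th. Given $r$, the blocks are independent. So $Z^{(i)}$ is a functional $Z$ as in Lemma \ref{chaos}, and $Z^{(i+1)}$ has the law of $Z$ conditioned on tameness of the block. In particular $\|Z\|_2>0$. Lemmas \ref{chaos} and \ref{small} give
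\[
\big\|\log(|Z|/\|Z\|_2)\big\|_2\le CK_i^2,
\]
whatever the frozen blocks are. The density of the conditioned law differs from $1$ by at most $\sqrt{2\beta_i}$ in $L^2$. By the Cauchy--Schwarz inequality, the conditional means of $\log|Z^{(i)}|$ and $\log|Z^{(i+1)}|$ differ by at most $CK_i^2\sqrt{\beta_i}$. By \eqref{beta},
\[
\E\big[K_i^2\sqrt{\beta_i}\big]\le C\exp\big(2h_i^{-2/5}-c\,h_i^{-1/2}\big)\le Ch_i^2\le C\rho h_i .
\]
Hence $\log|Z^{(i)}|$ is integrable too, and summation over $i<J$ proves \eqref{lind}.

Finally, for $N=\lceil t\rceil$ we have $|u(s_N)|\le\|\cU(s_N,t)\|\,\|u_t\|$, and $\E\log^+\|\cU(s_N,t)\|\le C$ by \eqref{logU}. So \eqref{mod} and \eqref{lind} imply \eqref{vector} for small $\rho$.
\end{proof}

\section{Application}

We now consider the control problem of \cite{LLLM,LLP,YHLM} for an affine plant. With the linear feedback $A(r(t))u(t-\rho_0(t))$, the controlled system is
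\begin{equation}\label{control}
\begin{split}
du(t)={}&\big[F(r(t))u(t)+f(r(t))+A(r(t))u(t-\rho_0(t))\big]dt\\
&+\sum_{l=1}^m\big[G_l(r(t))u(t)+g_l(r(t))\big]dW_l(t),
\end{split}
\end{equation}
where $f(j),g_l(j)\in\R^n$. Condition $(A_1)$ now means that the noise is additive. Condition $(A_2)$ describes feedback based on discrete-time observations, with equal or unequal intervals. Let $P_{s,t}$ be the transition operators of $(u_t,r(t))$ on $C_\rho\times S$.

\begin{defn}
A family $(\mu_t)_{t\in\R}$ of probability measures on $C_\rho\times S$ is an \emph{evolution system of measures} if $P^*_{s,t}\mu_s=\mu_t$ for all $s\le t$. We say that \eqref{control} is \emph{stabilised in distribution} if it has an evolution system of measures which is tight as a family and satisfies
\[
\lim_{t\to\infty}\Big[P_{s,t}\varphi(\xi,j)-\int\varphi\,d\mu_t\Big]=0
\]
for all $s$, all $(\xi,j)$ and all bounded continuous $\varphi$. For the delay-free system we use the same definition on $\R^n\times S$.
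\end{defn}

\begin{thm}\label{appl}
Suppose $\lambda_0\ne0$. There is $\rho^*>0$ such that, for $0<\rho\le\rho^*$ and every admissible $\rho_0$, the following are equivalent.

(i) System \eqref{control} is stabilised in distribution.

(ii) The delay-free system is stabilised in distribution.

(iii) $\lambda_0<0$.

\noindent If they hold, the tight evolution system of measures of \eqref{control} is unique, and it is periodic when $\rho_0$ is. If they fail, some solution of \eqref{control} with deterministic initial data is not bounded in probability.
\end{thm}

\begin{proof}
Let $\lambda_0>0$. The difference of the solutions of \eqref{control} starting from $x_0$ and from $0$ is $v_t=\cU(t,0)x_0$. By Theorem \ref{main}, for small $\rho$,
\[
\liminf_{t\to\infty}t^{-1}\E\log\|v_t\|\ge\lambda_0/2 .
\]
By \eqref{logU} and submultiplicativity, $t^{-1}\log^+\|v_t\|$ is bounded in $L^2$ for $t\ge1$. The Cauchy--Schwarz inequality gives
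\[
\liminf_{t\to\infty}P\big(\|v_t\|\ge e^{\lambda_0t/4}\big)>0 .
\]
So, for some initial mode, one of the two solutions is not bounded in probability. This excludes (i). The same argument, with Lemma \ref{slow} in place of Theorem \ref{main}, excludes (ii).

Let $\lambda_0<0$. This direction is standard, and we include it for completeness. Choose $T\ge1$ with $\E_j\log\|\Psi(T,0)\|<0$ for all $j$. Then choose $p\in(0,1]$ with $\max_j\E_j\|\Psi(T,0)\|^p<1$. The usual moment estimate gives $\E_s\|\cU(t,s)\xi\|^2\le C\|\xi\|^2$ for $s\le t\le s+T$. Together with \eqref{approx}, this shows that for small $\rho$ the $p$-th moment contracts by a fixed factor over each interval of length $T$. Hence, for $\mathcal F_s$-measurable $\xi$,
\begin{equation}\label{decay}
\E_s\|\cU(t,s)\xi\|^p\le Ce^{-c(t-s)}\|\xi\|^p,\qquad t\ge s .
\end{equation}

For $k\in\mathbb Z$, let $u^k$ solve \eqref{control} from $0$ at time $k$. Then $u_t^{k-1}-u_t^k=\cU(t,k)u^{k-1}_k$ and $\E\|u^{k-1}_k\|^p\le C$. By \eqref{decay}, $u^k_t$ converges in $L^p$ as $k\to-\infty$. The limit $u^*$ is an adapted solution on $\R$, with $\sup_t\E\|u^*_t\|^p<\infty$. The laws $\mu_t$ of $(u^*_t,r(t))$ form an evolution system of measures. They are tight, by the moment bound and Kolmogorov's criterion on $[t-1,t]$.

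Given $(s,\xi,j)$, run a chain from $j$ independently until it meets the stationary chain, and let the two agree afterwards. Drive both solutions by the same Wiener process. At a large deterministic time $s'$ the chains have met with probability close to one. On that event, \eqref{decay} applied from $s'$ shows that $\|u_t-u_t^*\|\to0$ in probability. Together with tightness, this proves (i). The same proof gives (ii).

Let $(\mu'_t)$ be another tight evolution system of measures. Its marginals on $S$ are stationary, since the chain is finite and irreducible. We may therefore start a solution with law $\mu'_s$ at time $s$, driven by the same chain and noise as $u^*$. Letting $s\to-\infty$ in \eqref{decay} and using tightness, we get $\mu'_t=\mu_t$. Periodicity follows from uniqueness.
\end{proof}

In the two remarks below, $n=2$, all $G_l$ vanish, and $\mathsf J$ is the rotation by $\pi/2$.

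\begin{rem}
The assumption $\lambda_0\ne0$ cannot be omitted. Take one mode, $F=2\mathsf J$ and $A=-\mathsf J$, with $f=0$ and $g_l=0$. The delay-free system is a rotation, so (ii) fails. For the constant delay $\rho$, the rightmost characteristic roots are $\pm\mathrm i-\rho+O(\rho^2)$. So (i) holds for all small $\rho>0$.
\end{rem}

\begin{rem}
It is essential that the delay is deterministic. Take two modes with equal switching rates, and
\[
F(1)=\operatorname{diag}(3,-1),\quad A(1)=0,\qquad F(2)=-I-\mathsf J,\quad A(2)=\mathsf J .
\]
Then $\lambda_0=1$, while delay-free solutions on the second coordinate axis decay like $e^{-t}$. During each stay in mode $2$, observe the state at the beginning of the stay and then every $\rho$ units of time. In complex notation, each full observation interval multiplies the solution of \eqref{eq} by
\[
\frac{\mathrm i+e^{-(1+\mathrm i)\rho}}{1+\mathrm i}=1-\rho+\frac{1+\mathrm i}2\rho^2+O(\rho^3),
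\]
whose argument is positive for small $\rho$. A long enough stay turns the solution by more than $\pi$, so it almost surely meets the second axis. From that moment on, set the delay to zero. With this adapted delay, bounded by $\rho$, every solution eventually decays like $e^{-t}$, although $\lambda_0>0$.
\end{rem}

\end{document}
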